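\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{{\rm E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\D}{{\mathrm d}}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\bs}{\boldsymbol}
\newcommand{\one}{\bs 1}
\newcommand{\wt}{\widetilde}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{rem}[defn]{Remark}
\newcommand{\qed}{\hfill$\square$}
\newenvironment{proof}{\noindent{\bf Proof }}{\qed\medskip}

\begin{document}

\title{The embedding problem for one-sided\\ Markov additive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-sided Markov additive processes with finitely many phases have a lattice
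form, the M/G/1-type Markov chains, and a non-lattice form. We ask which
lattice processes are obtained exactly by watching a non-lattice process,
without subordinator phases, on the integers. We prove that this is the case
if and only if the block of downward rates is nonsingular and, for every $n$,
the process is obtained by censoring another one on every $n$th level. If only
infinitely many $n$ are available, the same holds up to a permutation of the
phases applied at each level. As consequences, we classify the processes with
a nonsingular downward block from which cyclic reduction can be run backwards
for ever, and we characterise scale matrices by inequalities.

Censoring can also make a process embeddable. The scale function of a
skip-free random walk that can move down and satisfies Cram\'er's condition is
equal, at all large integers, to that of a L\'evy process. With several
phases, we prove the same provided that a suitably non-degenerate non-lattice
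process has the right leading asymptotics.
\end{abstract}

\section{Introduction}

Let $(X_t,J_t)$, $t\ge0$, be a Markov additive process (MAP) with level $X$
and with phase $J$ in $E=\{1,\ldots,N\}$. We consider \emph{one-sided}
processes of two kinds. In the \emph{lattice} case, $X$ is integer-valued and
goes down by single steps, as in the M/G/1-type chains of Neuts~\cite{neuts}.
In the \emph{non-lattice} case, $X$ is real-valued, has no negative jumps, and
is able to go down in every phase.

Ivanovs, Latouche and Taylor~\cite{ilt} develop the two theories side by side,
in terms of three matrices $G$, $H$, $R$ and of the scale matrix $W$. They find
that many formulas are the same in both cases when the block $A_{-1}$ of
downward rates is nonsingular. There is a simple reason for this. If a
non-lattice MAP is watched on $\ZZ$, with local time as the clock, then the
result is a lattice MAP, its \emph{trace}, and the scale matrix of the trace is
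the restriction of $W$ to the integers. This raises the converse question:
\emph{which lattice MAPs are traces?}

Say that a lattice MAP has a \emph{root of order $n$} if it is obtained by
censoring another lattice MAP on $n\ZZ$. We prove that the traces are exactly
the processes which have a nonsingular $A_{-1}$ and roots of every order
(Theorem~\ref{t:embed}). We also determine all processes which have a
nonsingular $A_{-1}$ and roots of infinitely many orders: they are traces
twisted by a symmetry of the phases (Theorem~\ref{t:twist}). Being a trace is
a strong restriction. For instance, a random walk with bounded jumps is not a
trace if it can go up by two or more levels at once. Nevertheless, every
skip-free walk that can move down and satisfies Cram\'er's condition becomes a
trace when it is censored on any sufficiently coarse lattice
(Theorem~\ref{t:scalar}).

The model for Theorem~\ref{t:embed} is the result of Kingman~\cite{king62}
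that a stochastic matrix is the exponential of a generator if and only if it
is nonsingular and has stochastic roots of every order; see~\cite{baake} for a
recent account, and~\cite{bertoin} for an analogue for branching random walks.
Kingman's result is contained in ours as the case of a level that only goes
down, and we borrow its use of determinants. The idea of characterising a class
of functions by inequalities on their skeletons is from~\cite{king72}. Watching
a process on a lattice through its local times is classical for
diffusions~\cite{stone}, and the effect of censoring on $W$ is, for $n=2$, the
functional form of cyclic reduction~\cite[Chapter~7]{blm}. The closest earlier
work on scale functions is~\cite{avram,mvj}, where the lattice theory is used
as an analogue of the L\'evy theory and as an approximation to it. To our
knowledge, exact embedding has not been studied, even for $N=1$.

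Section~\ref{s:prelim} collects the facts that we need on scale matrices, and
Section~\ref{s:trace} defines roots and traces. The two classification theorems
are proved in Section~\ref{s:roots}. Coarse lattices are the subject of
Section~\ref{s:coarse}. In Section~\ref{s:appl} we give applications to cyclic
reduction, to the characterisation of scale matrices and to bounded jumps.
Section~\ref{s:concl} comments on the assumptions.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation and assumptions}

We mostly use the notation of~\cite{ilt}. The level starts at $0$, $\tau_x$ is
the first time that $X=x$, and $\tau_x^+$ is the first time that $X\ge x$. The
matrix $\P[\,\cdot\,,J_\tau]$ has entries
$\P[\,\cdot\,,J_\tau=j\mid J_0=i]$. We write $L_j(x,t)$ for the occupation
time of $(x,j)$ during $[0,t)$, which is an occupation density in the
non-lattice case, and $\E[L(x,\tau)]$ for the matrix with entries
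$\E_i[L_j(x,\tau)]$. Inequalities between matrices are entrywise, $\one$ is
the column vector of ones, and $\hat f(\alpha)=\int_0^\infty e^{\alpha x}f(x)\D x$.

Processes may be killed. Unless it is stated, we do not assume irreducibility.

\subsection{The non-lattice case}

A non-lattice MAP is identified with its exponent $F$, defined by
$\E[e^{\alpha X_t};J_t]=e^{tF(\alpha)}$ for $\alpha\le0$. Its jumps are
described by a matrix $\Pi$ of measures on $[0,\infty)$. For $i\ne j$, the
measure $\Pi_{ij}$ is finite and $F_{ij}(\alpha)=\int e^{\alpha x}\Pi_{ij}(\D x)$.
The entry $F_{ii}$ is the exponent of a possibly killed L\'evy process with
L\'evy measure $\Pi_{ii}$. Finally, $Q=F(0)$ satisfies $Q\one\le\bs0$. As
in~\cite{ilt}, none of the L\'evy processes may be a subordinator, that is,
\begin{equation}\label{e:nosub}
F_{ii}(\alpha)\to+\infty\quad\text{as }\alpha\to-\infty,\qquad i\in E.
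\end{equation}

We have $\P[J_{\tau_{-x}}]=e^{Gx}$ for a possibly defective generator $G$. Put
$\Theta(x)=\E[L(0,\tau_{-x})]$. By Ivanovs and Palmowski~\cite[Theorem~1]{ip},
there is a continuous function $W$, the \emph{scale matrix}, such that
\begin{equation}\label{e:W}
\widehat W(\alpha)=F(\alpha)^{-1},\qquad W(x)=e^{-Gx}\Theta(x)
\end{equation}
for $x>0$ and all sufficiently negative $\alpha$.

That theorem assumes that $Q$ is irreducible, but the restriction is easily
lifted. Let $w$ be the diagonal matrix of the scale functions of the $F_{ii}$,
and let $\Pi^\circ$ be the off-diagonal part of $\Pi$. The series
$\sum_{j\ge0}(-1)^j(w*\Pi^\circ)^{*j}*w$ converges locally uniformly, and
defines a continuous $W$ with the required transform. Now apply the theorem to
$F-qI+\epsilon(\one\one^T-NI)$, let $\epsilon\downarrow0$, and then let
$q\downarrow0$. The series shows that $W$ converges. So do $e^{Gx}$ and
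$\Theta(x)$: in the first limit because an additional phase change precedes the
killing with probability $O(\epsilon/q)$, and in the second by monotonicity.

\subsection{The lattice case}

A lattice MAP is identified with its sequence $A=(A_m)_{m\ge-1}$ of rate
blocks, where $A_m$ corresponds to a change of level by $m$. All entries are
nonnegative except for the diagonal of $A_0$, and $\sum_mA_m\one\le\bs0$. We
call $A$ \emph{regular} if $A_{-1}$ is nonsingular. Write
$A(z)=\sum_mA_mz^m$ and
\[
G_A=\P[J_{\tau_{-1}}],\quad \Theta_A(k)=\E[L(0,\tau_{-k})],\quad
D^A_{a,b}=\P[\tau_{-a}<\tau_b^+,J_{\tau_{-a}}].
\]
Also put $U_j=\E[L(j,\tau_{-1})]$ and $U(z)=\sum_{j\ge0}U_jz^j$. For
irreducible processes, the main part of the next lemma is
in~\cite[Section~6.3]{ilt}.

\begin{lem}\label{t:lattice}
The process $A$ is regular if and only if $G_A$ is nonsingular. In that case
the matrices $\Theta_A(k)$ and $W_A(k)=G_A^{-k}\Theta_A(k)$ are finite and
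nonsingular, and for $k,a,b\ge1$ and small $z\ne0$,
\begin{align}
\Theta_A(k)&=\sum_{0\le j<k}G_A^jU_j, & U(z)A(z)&=z^{-1}G_A-I,\label{e:U}\\
\sum_{k\ge1}W_A(k)z^k&=A(z)^{-1}, & D^A_{a,b}&=W_A(b)W_A(a+b)^{-1}.\label{e:WA}
\end{align}
If $N=1$, the second identity in \eqref{e:U} holds for $0<|z|<1$.
\end{lem}

\begin{proof}
Suppose that $A_{-1}$ or $G_A$ is nonsingular. It then has no zero row, so
that every lower level can be reached from every state, and $U_j$ and
$\Theta_A(k)$ are finite. The matrix $\Theta_A(k)$ is nonsingular because it is
the Green matrix of a transient chain on $E$, namely the process watched at
level $0$ until $\tau_{-k}$. As $G_A=U_0A_{-1}$ and $U_0=\Theta_A(1)$, both
$A_{-1}$ and $G_A$ are nonsingular.

We obtain the first identity in \eqref{e:U} by splitting the path at the times
$\tau_{-j}$. Counting the entrances to and the exits from the states of level
$l\ge0$ before $\tau_{-1}$, we find that $\sum_{j=0}^{l+1}U_jA_{l-j}$ is $-I$
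for $l=0$ and is $0$ otherwise. This gives the second identity for formal
series, and the series converge near $0$ because $zA(z)$ is analytic and
nonsingular there. It follows that
$\sum_kW_A(k)z^k=(z^{-1}G_A-I)^{-1}U(z)=A(z)^{-1}$. Hence, with $W_A(k)=0$ for
$k\le0$, the function $y\mapsto W_A(b-y)$ is harmonic on $y<b$ and vanishes on
$y\ge b$. Optional stopping gives $W_A(b)=D^A_{a,b}W_A(a+b)$.

If $N=1$, time reversal shows that $U_j$ is also the expected time spent at
level $j$ before $\tau^+_{j+1}$. Thus $U_j\le U_0$.
\end{proof}

By \eqref{e:WA}, a regular process is determined by the sequence $W_A(k)$.

\section{Roots, traces and the matrix $W$}\label{s:trace}

\subsection{The lattice case}

Given a lattice MAP $B$, we delete the time that it spends outside the levels
$n\ZZ$, kill it if it never returns to them, and divide the level by $n$. The
result is a lattice MAP, which we denote by $\cC_nB$. If $A=\cC_nB$, we say
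that $B$ is a \emph{root of $A$ of order $n$}. Censoring changes neither
hitting distributions nor occupation times, and so $G_A=G_B^n$ and
$\Theta_A(k)=\Theta_B(nk)$. By Lemma~\ref{t:lattice}, $A$ is regular if and
only if $B$ is, and then
\begin{equation}\label{e:cens}
W_{\cC_nB}(k)=W_B(nk).
\end{equation}

\subsection{The non-lattice case}

Let $F$ be a non-lattice MAP and let $h>0$. Starting from $(0,i)$, let $\sigma$
be the first time that $(X,J)$ is at a different point of $h\ZZ\times E$. Put
$m_i=\E_i[L_i(0,\sigma)]$. This is positive, and it is finite as
$\sigma\le\tau_{-h}$. We define $\cT_hF$ to be the Markov chain on
$\ZZ\times E$ which stays in $(k,i)$ for an exponential time with mean $m_i$,
and then moves to $(k+X_\sigma/h,J_\sigma)$, or is killed if $\sigma=\infty$.
It is a lattice MAP, as $X$ has no negative jumps. We call $\cT_1F$ the
\emph{trace} of $F$.

\begin{lem}\label{t:trace}
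The process $A=\cT_hF$ is regular, $G_A=e^{Gh}$ and $W_A(k)=W(kh)$.
\end{lem}

\begin{proof}
The jump chain of $A$ is the sequence of successive distinct points of
$h\ZZ\times E$ visited by $(X,J)$; these visits do not accumulate, since the
paths have left limits. Hence $G_A=e^{Gh}$. Each visit of the jump chain to
$(0,j)$ contributes a mean occupation time $m_j$ in both processes, so that
$\Theta_A(k)=\Theta(kh)$. We conclude by \eqref{e:W} and Lemma~\ref{t:lattice}.
\end{proof}

In particular, $W(x)$ is nonsingular for $x>0$. Each $\cT_hF$ is itself a
trace, that of the MAP with exponent $hF(\alpha/h)$. In the transient case,
the same count of visits shows that the matrix $H=\E[L(0,\infty)]$ is the same
for $F$ and $\cT_hF$. By the identity $GH=HR$ of~\cite{ilt}, the three
fundamental matrices $(G,H,R)$ therefore become $(e^{Gh},H,e^{Rh})$.

\subsection{Twisted traces}

Let $F_0$ be a non-lattice MAP with scale matrix $W_0$, let $P$ be a
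permutation matrix that commutes with $F_0(\alpha)$ for all $\alpha\le0$, and
let $\Delta$ be a diagonal matrix with positive diagonal. We define a lattice
MAP $A=\cT_h(F_0,\Delta,P)$ by
\[
A_m=\Delta\,(\cT_hF_0)_m\,P^{-m}.
\]
In words, $P$ is applied to the phase once for each level gone down, $P^{-1}$
once for each level gone up, and the holding times are rescaled. For $h=1$ we
call $A$ a \emph{twisted trace} with twist $P$. As $P$ commutes with $W_0$,
and hence with the blocks of $\cT_hF_0$, we obtain from \eqref{e:WA} and
\eqref{e:cens} that
\begin{equation}\label{e:twist}
W_A(k)=P^{-k}W_0(kh)\Delta^{-1},\qquad
\cC_nA=\cT_{nh}(F_0,\Delta,P^n).
\end{equation}
A twisted trace with twist $I$ is the trace of the non-lattice MAP $\Delta F_0$.

\section{The embedding theorems}\label{s:roots}

\begin{thm}\label{t:embed}
For a lattice MAP $A$, the following are equivalent:
\begin{enumerate}
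\item $A$ is the trace of a non-lattice MAP;
\item $A$ is regular and has a root of every order;
\item $A$ is regular and has a root of order $n$ for infinitely many multiples
$n$ of $N!$.
\end{enumerate}
\end{thm}

\begin{thm}\label{t:twist}
A regular lattice MAP has roots of infinitely many orders if and only if it is
a twisted trace. It then has a root of every order prime to $N!$.
\end{thm}

Both theorems follow from a compactness property of roots. We stress that the
roots of different orders are not assumed to be related to each other.

\begin{prop}\label{t:compact}
Let $A$ be regular, and let $\cC_nB^{(n)}=A$ for all $n$ in an infinite set
$\cN$. There exist an infinite set $\cN'\subset\cN$, a permutation matrix $S$
of some order $p$, and a non-lattice MAP $F$ with scale matrix $W$, with the
following properties.
\begin{enumerate}
\item If $k_n/n\to x>0$ along $\cN'$ and $k_n\equiv t$ modulo $p$, then
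$W_{B^{(n)}}(k_n)\to S^{-t}W(x)$.
\item We have $F=\Delta F_0$, where $\Delta$ is diagonal with positive diagonal
and $F_0$ commutes with $S$.
\end{enumerate}
\end{prop}

We prove the proposition in five steps. We write $G_n$, $\Theta_n$, $W_n$ and
$D_{a,b}$ for the matrices of $B^{(n)}$, take $n$ large, and pass to
subsequences without changing the notation. The letter $C$ denotes positive
constants that do not depend on $n$.

\paragraph{Step 1: A step down is nearly a permutation.}
Put $c=-2\log|\det D^A_{1,1}|$, which is finite and nonnegative. By
\eqref{e:WA} and \eqref{e:cens},
\[
D^A_{1,1}=W_n(n)W_n(2n)^{-1}=D_{1,n}D_{1,n+1}\cdots D_{1,2n-1}.
\]
One of the factors, say $M$, thus has $|\det M|\ge e^{-c/(2n)}$. As $M$ is
substochastic, Hadamard's inequality shows that each of its rows has squared
Euclidean norm at least $e^{-c/n}$, and so contains an entry at least
$e^{-c/n}$. Let $S$ be the $0$--$1$ matrix which marks these entries. Then
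$M=S+O(1/n)$, so that $S$ is nonsingular and is a permutation matrix. We may
assume that $S$ does not depend on $n$. Since $D_{1,k}$ increases with $k$,
\begin{equation}\label{e:perm}
G_n\ge D_{1,k}\ge e^{-c/n}S\qquad\text{for }k\ge2n,
\end{equation}
and in particular $G_n\to S$.

To remove the permutation, let $p$ be the order of $S$ and put
$\wt B=\cC_pB^{(n)}$. We mark the matrices of $\wt B$ with a tilde. Put
$h=p/n$ and $l=\lceil2/h\rceil$, so that $pl\ge2n$ and $hl\le3$. The matrix
$\wt D_{1,l}=D_{p,pl}$ is the product of the $D_{1,k}$ for $pl\le k<pl+p$.
Therefore
\begin{equation}\label{e:id}
\wt G\ge\wt D_{1,l}\ge e^{-ch}I.
\end{equation}
It follows that $h^{-1}(\wt G-I)$ is bounded, and we may assume that it
converges to a matrix $\Gamma$. As $\wt G=G_n^p$ commutes with $G_n$, the
matrices $\Gamma$ and $S$ commute.

\paragraph{Step 2: Bounds in a single phase.}
Define $F_n(\alpha)=h^{-1}\wt B(e^{h\alpha})$. Fix a phase $i$ and write
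$\psi_n=(F_n)_{ii}$. We claim that
\begin{equation}\label{e:bound}
\sup_n|\psi_n(\alpha)|<\infty\ \text{ for each }\alpha\le0,\qquad
\psi_n(\alpha)\ge0\ \text{ for }\alpha\le-C.
\end{equation}
Start $\wt B$ in phase $i$, and let $\sigma$ be the first time that it enters
another phase. The process killed at $\sigma$ is the one-phase lattice MAP $Y$
with $Y(z)=\wt B(z)_{ii}$. Write $g=G_Y$.

Let $s$ be the probability that $\sigma\le\tau_{-1}$ and $\sigma<\tau_l^+$. On
this event, the process is at time $\sigma$ in a state $(y,j)$ with
$-1\le y<l$ and $j\ne i$. From there, its first passage to level $-1$ occurs in
phase $j$ with probability $(\wt G^{y+1})_{jj}\ge e^{-3c}$, by \eqref{e:id}.
Hence $se^{-3c}\le\sum_{j\ne i}\wt G_{ij}\le ch$, and
\begin{equation}\label{e:g}
g\ge(\wt D_{1,l})_{ii}-s\ge1-Ch.
\end{equation}
In particular, $Y$ is regular and $g^l$ is bounded away from $0$.

Next, split the time spent in $(0,i)$ before $\tau_{-l}$ at $\sigma$. The
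phase changes before $\tau_{-l}$ with probability at most $1-g^l$, and the
expected remaining time in $(0,i)$ is then at most $\wt\Theta(l)_{ii}$. Thus
$\wt\Theta(l)_{ii}\le\Theta_Y(l)+(1-g^l)\wt\Theta(l)_{ii}$, and so
\[
\Theta_Y(l)\ge g^l\,\Theta_n(pl)_{ii}\ge g^l\,\Theta_A(1)_{ii}\ge 1/C.
\]
We now apply \eqref{e:U} to $Y$. For $0<z<1$ it gives
$U(z)\ge z^l\Theta_Y(l)$ and $Y(z)=(g/z-1)/U(z)$. Hence
\[
|\psi_n(\alpha)|\le Ce^{-3\alpha}\,h^{-1}|ge^{-h\alpha}-1|
\]
for $\alpha<0$, and by continuity for $\alpha=0$. Also,
$\psi_n(\alpha)\ge0$ if $e^{h\alpha}\le g$. With \eqref{e:g}, this proves
\eqref{e:bound}.

\paragraph{Step 3: The exponents converge.}
We have $\psi_n(\alpha)=\psi_n(0)+\int(e^{\alpha x}-1)\nu_n(\D x)$ for a
finite measure $\nu_n$ on $\{-h,h,2h,\ldots\}$. The measure
$\rho_n(\D x)=(1-e^{-x})^2\nu_n(\D x)$ has total mass
$\psi_n(-2)-2\psi_n(-1)+\psi_n(0)$, which is bounded. Moreover,
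\[
\psi_n(\alpha)=\psi_n(0)+\alpha\big(\psi_n(0)-\psi_n(-1)\big)
+\int\frac{e^{\alpha x}-1-\alpha(1-e^{-x})}{(1-e^{-x})^2}\,\rho_n(\D x).
\]
For $\alpha<0$ the integrand is continuous on the compact interval
$[-1,\infty]$, with the values $(\alpha^2+\alpha)/2$ at $0$ and $-1-\alpha$ at
$\infty$. Along a subsequence, $\psi_n(0)$ and $\psi_n(-1)$ converge and
$\rho_n$ converges weakly to a measure $\rho$ carried by $[0,\infty]$. So
$\psi_n$ converges on $\alpha<0$ to the exponent of a L\'evy process without
negative jumps, killed at rate $\rho(\{\infty\})-\lim\psi_n(0)$.

The off-diagonal entries in row $i$ of $F_n$ are transforms of measures on
$[-h,\infty)$, whose masses add up to at most $-\psi_n(0)$. We may assume that
these measures also converge weakly on $[-1,\infty]$. Doing this for every
$i$, we obtain $F_n(\alpha)\to F(\alpha)$ for $\alpha<0$, where $F$ has all the
properties of a non-lattice MAP except perhaps \eqref{e:nosub}. Any mass that
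escapes to infinity only adds to the killing rates.

\paragraph{Step 4: The scale matrices converge.}
The functions $x\mapsto\Theta_n(\lceil nx\rceil)$ are nondecreasing. They are
bounded by $\Theta_A(\lceil x\rceil)$, which is at most $Ce^{Cx}$ by
\eqref{e:WA}. By Helly's theorem we may assume that they converge pointwise on
$(0,\infty)$ to a nondecreasing function $\Theta_\infty$. Put
$V(x)=e^{-\Gamma x}\Theta_\infty(x)$. Since $\|\wt G^{-k}\|\le Ce^{Chk}$,
equation \eqref{e:WA} and dominated convergence give
\[
F_n(\alpha)^{-1}=h\sum_{k\ge1}e^{\alpha hk}\,\wt G^{-k}\,\Theta_n(pk)
\longrightarrow\widehat V(\alpha)\qquad\text{for }\alpha\le-C.
\]
Thus $F(\alpha)\widehat V(\alpha)=I$. As $\alpha\to-\infty$, we have
$\widehat V(\alpha)\to0$ while the off-diagonal entries of $F$ stay bounded,
and so $|F_{ii}(\alpha)|\to\infty$. By the second part of \eqref{e:bound},
condition \eqref{e:nosub} holds, and $F$ is a non-lattice MAP.

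Its scale matrix $W$ is equal to $V$ almost everywhere, by \eqref{e:W}. The
monotone function $\Theta_\infty$ is therefore equal almost everywhere to the
continuous function $e^{\Gamma x}W(x)$, and hence everywhere on $(0,\infty)$.
If $k_n/n\to x>0$ and $k_n\equiv t$ modulo $p$, then
$\Theta_n(k_n)\to e^{\Gamma x}W(x)$ by monotonicity, and
$G_n^{k_n}\to S^te^{\Gamma x}$. This proves the first statement.

\paragraph{Step 5: The permutation is a symmetry.}
Let $x,y>0$, and choose multiples $a$ and $b$ of $p$ with $a/n\to x$ and
$b/n\to y$. We have
\[
D_{a,b}\le D_{a,b+1}\le D_{a,b+p}.
\]
By \eqref{e:WA} and the first statement, the outer matrices converge to
$W(y)W(x+y)^{-1}$, and the middle one to $S^{-1}W(y)W(x+y)^{-1}S$. These
limits must be equal, which means that $S'=W(y)^{-1}SW(y)$ does not depend on
$y$. Taking transforms in $SW=WS'$, we find that
\[
S^{-1}F(\alpha)S=S^{-1}S'F(\alpha).
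\]
Let $\alpha\to-\infty$. The off-diagonal entries on the left are bounded, and
the diagonal ones tend to $+\infty$. By \eqref{e:nosub}, $S^{-1}S'$ is
therefore diagonal with positive diagonal. Also $(S')^p=I$, so that
$\bs v=\sum_{j<p}(S')^j\one$ is a positive vector with $S'\bs v=\bs v$. Let
$\Delta$ be the diagonal matrix with diagonal $\bs v$. Then
$\Delta^{-1}S'\Delta$ is stochastic and has the same zeros as $S$, and so it
is equal to $S$. Hence $F_0=\Delta^{-1}F$ satisfies
$F_0S=\Delta^{-1}S'F=SF_0$, and the proposition is proved.\qed

\medskip
\begin{proof}{\bf of Theorems~\ref{t:embed} and~\ref{t:twist}.}
Assume that $A$ is regular and has roots of all orders in an infinite set
$\cN$. In Proposition~\ref{t:compact} we may take all $n\in\cN'$ in one
residue class modulo $p$, so that $P=S^n$ does not depend on $n\in\cN'$. Then
\[
W_A(k)=W_{B^{(n)}}(nk)\to P^{-k}W(k)=P^{-k}W_0(k)\Delta^{-1},
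\]
where $W_0$ is the scale matrix of $F_0$. By \eqref{e:twist},
$A=\cT_1(F_0,\Delta,P)$. If $\cN$ consists of multiples of $N!$, then $P=I$
and $A$ is a trace.

Conversely, let $A=\cT_1(F_0,\Delta,P)$, and let $n$ be prime to the order of
$P$. Some power $S$ of $P$ satisfies $S^n=P$, and
$\cT_{1/n}(F_0,\Delta,S)$ is a root of order $n$ by \eqref{e:twist}. If $P=I$,
this applies to every $n$.
\end{proof}

\begin{rem}\label{r:kingman}\em
Let $M$ be a stochastic matrix and let $A(z)=z^{-1}M-I$. If $M=e^Q$ for a
generator $Q$, then $A$ is the trace of $F(\alpha)=Q-\alpha I$. If $A$ is a
trace, then $M=G_A=e^G$. As stochastic roots of $M$ give roots of $A$,
Theorem~\ref{t:embed} contains Kingman's theorem.
\end{rem}

\section{Embedding on coarse lattices}\label{s:coarse}

We now look for a non-lattice MAP such that $W(k)=W_A(k)$ for all $k$ from
some $K$ onwards. By \eqref{e:cens} and Lemma~\ref{t:trace}, this implies that
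$\cC_nA=\cT_nF$, so that $\cC_nA$ is a trace, for all $n\ge K$.

\subsection{Several phases}

We call a non-lattice MAP $F_0$ \emph{rich} if the following conditions hold.
\begin{itemize}
\item Each entry of $\Pi$ dominates $\pi(x)\D x$, for some continuous and
strictly positive function $\pi$ on $[0,\infty)$.
\item The killing rates $-F_0(0)\one$ are all zero or all positive.
\item There is a $b_0>0$ such that $F_0(b_0)$ is finite and $\kappa(b_0)>0$,
where $\kappa(\alpha)$ is the Perron eigenvalue of $F_0(\alpha)$.
\end{itemize}
The last of these is Cram\'er's condition. We call the largest zero $\eta$ of
$\kappa$ in $[0,b_0)$ the \emph{Cram\'er exponent}.

\begin{thm}\label{t:matrix}
Let $A$ be a regular lattice MAP. Let $F_0$ be a rich non-lattice MAP with
scale matrix $W_0$ and Cram\'er exponent $\eta$. If
\begin{equation}\label{e:match}
W_A(k)-W_0(k)=O(e^{-bk})\qquad\text{for some }b>\eta,
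\end{equation}
then there is a non-lattice MAP whose scale matrix satisfies $W(k)=W_A(k)$ for
all large integers $k$.
\end{thm}

In the transient case, $W_0(x)=e^{-Gx}H-H(x)$ with $H(x)=\E[L(x,\infty)]$, and
likewise for $A$; see~\cite[Section~6]{ilt}. So \eqref{e:match} holds if $A$
and the trace of $F_0$ have the same fundamental matrices, and their matrices
$H(k)$ agree up to $O(e^{-bk})$.

The idea of the proof is to correct $W_0$ at the large integers. This changes
the jump measure by a small signed density. To keep the measure positive, we
first give it a tail that is heavier than the correction.

We use the following form of Laplace inversion. Let $\Psi$ be meromorphic near
the half-plane $\Re\alpha\le b$, real on the real axis, and $O(|\alpha|^{-2})$
at infinity in this half-plane. Suppose that its only pole there is at
$\gamma\in(0,b)$, with principal part $Z/(\gamma-\alpha)$. Then $\Psi=\hat f$
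on $\Re\alpha<\gamma$, where $f$ is real and continuous, and a shift of the
line of integration gives
\begin{equation}\label{e:inv}
f(x)=Ze^{-\gamma x}+\frac1{2\pi{\rm i}}\int_{\Re\alpha=b}e^{-\alpha x}\Psi(\alpha)\,\D\alpha,
\qquad x\ge0.
\end{equation}

\medskip
\begin{proof}{\bf of Theorem~\ref{t:matrix}.}
We may assume that $b<b_0$. Then $F_0$ is analytic near the half-plane
$\Re\alpha\le b$, and is $O((1+|\alpha|)^2)$ on it. As $\beta\downarrow\eta$,
the matrix $\kappa(\beta)F_0(\beta)^{-1}$ converges to the Perron projection of
$F_0(\eta)$, which is positive. We can therefore fix $\beta\in(\eta,b)$ such
that $F_0(\beta)$ is nonsingular and $\one^TF_0(\beta)^{-1}\one>0$. Put
\[
\bs v=F_0(\beta)^{-1}\one,\quad \bs u=\one^TF_0(\beta)^{-1},\quad
\chi(\alpha)=\bs uF_0(\alpha)\bs v,\quad
s(\alpha)=\Big(\frac{b+1-\beta}{b+1-\alpha}\Big)^5,
\]
and note that $\chi(\beta)>0$.

\paragraph{Step 1: Adding a tail.}
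Let $\rho$ be the continuous function with
$\hat\rho(\alpha)=s(\alpha)/(\beta-\alpha)$; it is $O(e^{-\beta x})$. For small
$\epsilon>0$ put $W_1=W_0-\epsilon\rho\,\bs v\bs u$. By the Sherman--Morrison
formula, the inverse of $\widehat W_1$ is
\begin{equation}\label{e:F1}
F_1(\alpha)=F_0(\alpha)+
\frac{\epsilon s(\alpha)\,F_0(\alpha)\bs v\,\bs uF_0(\alpha)}
{\beta-\alpha-\epsilon s(\alpha)\chi(\alpha)}.
\end{equation}
The function $s\chi$ is bounded on $\Re\alpha\le b$. By Rouch\'e's theorem, the
denominator has a single zero $\gamma$ in this half-plane. It is simple and
real, and $\gamma=\beta-\epsilon\chi(\beta)+o(\epsilon)<\beta$. The principal
part of $F_1$ there is $Z_1/(\gamma-\alpha)$, with
$Z_1=\epsilon(\one\one^T+o(1))$. Away from a fixed neighbourhood of $\beta$,
the fraction in \eqref{e:F1} is $O(\epsilon(1+|\alpha|)^{-2})$. By
\eqref{e:inv}, $F_1-F_0=\hat f_1$ with
\[
f_1(x)=Z_1e^{-\gamma x}+e_1(x),\qquad |e_1(x)_{ij}|\le C\epsilon e^{-bx},
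\]
where $C$ does not depend on $\epsilon$.

Choose $x_0>0$ such that $Ce^{-(b-\beta)x_0}\le1/4$. Then fix $\epsilon$ so
small that $\gamma>\eta$, that $F_0(\gamma)$ is nonsingular, that the entries
of $Z_1$ exceed $\epsilon/2$, and that the entries of $f_1$ exceed $-\pi/2$ on
$[0,x_0]$. If the killing rates of $F_0$ are positive, we also require that
$F_1(0)\one<\bs0$.

\paragraph{Step 2: Correcting the values at the integers.}
Let $\phi$ be a smooth function supported in $[-\frac12,\frac12]$ with
$\phi(0)=1$. For $K\ge1$ put
\[
r(x)=\sum_{k\ge K}\big(W_A(k)-W_1(k)\big)\phi(x-k),\qquad
F=(I+F_1\hat r)^{-1}F_1,
\]
so that $F^{-1}=F_1^{-1}+\hat r$. Fix $\gamma'\in(\gamma,\beta)$. The
coefficients in the sum are $O(e^{-\beta k})$, and integration by parts gives
$\|\hat r(\alpha)\|\le\delta_K(1+|\alpha|)^{-6}$ on $\Re\alpha\le\gamma'$,
where $\delta_K\to0$ as $K\to\infty$.

Fix a closed disc centred at $\gamma$, inside the strip
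$\eta<\Re\alpha<\gamma'$, on which $F_0$ is nonsingular. In the rest of the
half-plane $\Re\alpha\le\gamma'$, and for large $K$, the function
\[
F-F_1=-(I+F_1\hat r)^{-1}F_1\hat rF_1
\]
is analytic and is $O(\delta_K(1+|\alpha|)^{-2})$. On the disc, $F_1^{-1}$ is
analytic, and its determinant $(1-\epsilon\hat\rho\chi)/\det F_0$ has just one
zero, which is simple. By Rouch\'e's theorem the same is true of
$F_1^{-1}+\hat r$. So $F$ has a single pole $\gamma_K$, which is simple and
real, with principal part $Z_K/(\gamma_K-\alpha)$. We have $\gamma_K\to\gamma$
and, by integration round the disc, $Z_K\to Z_1$.

We apply \eqref{e:inv}, on the line $\Re\alpha=\gamma'$, to $F-F_0$ and to
$F_1-F_0$. This gives $F-F_0=\hat f$ with
\[
f(x)=Z_Ke^{-\gamma_Kx}+e_1(x)+O(\delta_Ke^{-\gamma'x}).
\]
As $K\to\infty$, $f$ converges to $f_1$ uniformly on $[0,x_0]$. On
$[x_0,\infty)$, the entries of $e^{\gamma_Kx}f(x)$ are at least
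$\epsilon/4-o(1)$, uniformly in $x$. For large $K$, the measure
$\Pi(\D x)+f(x)\D x$ is therefore nonnegative, and $F$ has the
L\'evy--Khintchine form with this jump measure. It satisfies \eqref{e:nosub}
because $F_0$ does.

It remains to check that $F(0)\one\le\bs0$. If $F_0(0)\one=\bs0$, then
$F_1(0)\one=\bs0$ by \eqref{e:F1}, and hence $F(0)\one=\bs0$. Otherwise
$F(0)\one$ converges to $F_1(0)\one<\bs0$. Thus $F$ is a non-lattice MAP for
large $K$. Its scale matrix is $W_1+r$, which is equal to $W_A(k)$ at every
integer $k\ge K$.
\end{proof}

\subsection{One phase}

If $\det G_A<0$, then $\cC_nA$ is not a trace for any odd $n$, so some
condition such as \eqref{e:match} is needed when $N\ge2$. For random walks,
Cram\'er's condition is enough.

\begin{thm}\label{t:scalar}
Let $N=1$. Assume that $A_{-1}>0$, and that $0<A(z_0)<\infty$ for some
$z_0>1$. There is a L\'evy process without negative jumps, possibly killed,
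whose scale function satisfies $W(k)=W_A(k)$ for all large integers $k$. In
particular, $\cC_nA$ is a trace for all large $n$.
\end{thm}

\begin{proof}
The function $A(z)$ is strictly convex on $(0,z_0)$. Its smallest zero there is
$g=G_A\le1$, and we denote the largest by $\zeta\ge1$. If $g=\zeta$, the zero is
double. Comparing coefficients, we have
\[
A(z)=\Big(\frac gz-1\Big)\Big(\frac{A_{-1}}g-\sum_{j\ge1}t_jz^j\Big),\qquad
t_j=\sum_{m\ge j}A_mg^{m-j}.
\]
The second factor vanishes at $\zeta$, and by \eqref{e:U} it is $1/U(z)$. Hence
\[
\frac1{U(\zeta w)}=\sum_{j\ge1}t_j\zeta^j(1-w^j)=(1-w)\mu(w),\qquad
\mu(w)=\sum_{j\ge1}t_j\zeta^j\sum_{i=0}^{j-1}w^i.
\]
The function $\mu$ is analytic for $|w|<z_0/\zeta$. It has no zero with
$|w|\le1$, because $t_1>0$. Therefore
\[
U(\zeta w)=\frac1{\mu(1)(1-w)}+e(w),\qquad
e(w)=\frac{\mu(1)-\mu(w)}{(1-w)\mu(w)\mu(1)},
\]
and $e$ is analytic in a disc of radius greater than $1$. If $t_2=0$, then $e$
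vanishes identically; otherwise it is positive on $(0,1]$.

Put $\Phi=-\log g$, $\eta=\log\zeta$ and $d=e(g/\zeta)$. From
$W_A(k)=\sum_{j<k}g^{j-k}U_j$ we obtain, for some $b>\eta$,
\[
W_A(k)=W_0(k)+O(e^{-bk}),\qquad
W_0(x)=c\int_0^xe^{\Phi(x-y)-\eta y}\D y+d\,e^{\Phi x},
\]
where $1/c=\mu(1)\int_0^1e^{-(\Phi+\eta)y}\D y$. The reciprocal of
$\widehat W_0$ is
\[
F_0(\alpha)=\frac{(\alpha+\Phi)(\alpha-\eta)}{c+d(\eta-\alpha)},
\]
and $F_0(0)\le0$. If $t_2=0$, then $d=0$ and there is no error term. In this
case $F_0$ is a possibly killed Brownian motion with drift, and $A$ is its
trace. If $t_2>0$, put $\omega=\eta+c/d$. Partial fractions show that $F_0$ has
linear drift $-1/d$ and L\'evy density
$d^{-1}(\omega+\Phi)(\omega-\eta)e^{-\omega x}$. It is rich, with Cram\'er
exponent $\eta$, and Theorem~\ref{t:matrix} applies.
\end{proof}

\section{Applications}\label{s:appl}

\subsection{Cyclic reduction}

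One step of cyclic reduction for an M/G/1-type chain is the map $\cC_2$;
see~\cite[Chapter~7]{blm}. We say that $A$ has an \emph{infinite past} if there
are lattice MAPs $B^0=A,B^1,B^2,\ldots$ with $\cC_2B^{j+1}=B^j$ for all $j$.

\begin{cor}
A regular lattice MAP has an infinite past if and only if it is a twisted trace
whose twist has odd order. For $N\le2$, this holds if and only if it is a trace.
\end{cor}

\begin{proof}
If $A$ has an infinite past, it has roots of the orders $2^j$. The proof of
Theorem~\ref{t:twist} gives a twist which is equal to $S^{2^j}$ for infinitely
many $j$, and which therefore has odd order. Conversely, let
$A=\cT_1(F_0,\Delta,P)$ with $P$ of odd order $2t-1$. By \eqref{e:twist}, we
may take $B^j=\cT_{2^{-j}}(F_0,\Delta,P^{t^j})$. For $N\le2$, only the identity
has odd order.
\end{proof}

The twist cannot be avoided when $N=3$. Let $P$ be a cyclic permutation, put
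$M=\frac13\one\one^T$ and $\lambda=\log2$, and take the Markov modulated
Brownian motion $F_0(\alpha)=\alpha^2I-\lambda^2(I-M)$. The twisted trace
$A=\cT_1(F_0,I,P)$ is the irreducible quasi-birth-and-death process with
\[
A_{\pm1}=\Big(M+\frac\lambda{\sinh\lambda}(I-M)\Big)P^{\mp1},\qquad
A_0=-2M-2\lambda\coth\lambda\,(I-M).
\]
It has an infinite past. Its matrix $G_A=\frac12(P+M)$ has diagonal entries
$1/6$ and determinant $1/4$. Since $(e^G)_{ii}\ge e^{G_{ii}}\ge\det e^G$ for
every generator $G$, the process $A$ is not a trace.

\subsection{Scale matrices}

For $N=1$, scale functions are usually recognised through their transforms, or
as potential functions of suitable subordinators~\cite{hk}. The next result
uses only the values of the function, and holds for every $N$.

\begin{cor}
Let $V$ be a continuous function from $(0,\infty)$ to the nonsingular real
$N\times N$ matrices. For $n\ge1$, define $B^{(n)}_{-1}=V(1/n)^{-1}$ and
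\[
B^{(n)}_m=-V(1/n)^{-1}\sum_{j=-1}^{m-1}V\Big(\frac{m+1-j}n\Big)B^{(n)}_j,
\qquad m\ge0.
\]
Then $V$ is the scale matrix of a non-lattice MAP if and only if, for
infinitely many $n$, all entries of the $B^{(n)}_m$ except the diagonal of
$B^{(n)}_0$ are nonnegative and $\sum_mB^{(n)}_m\one\le\bs0$. In that case the
inequalities hold for every $n$.
\end{cor}

\begin{proof}
The recursion says that $B^{(n)}(z)$ is the formal inverse of
$\sum_{k\ge1}V(k/n)z^k$. If $V$ is the scale matrix of $F$, then
$B^{(n)}=\cT_{1/n}F$, and the inequalities hold. Conversely, if they hold, then
$B^{(n)}$ is a regular lattice MAP with $W_{B^{(n)}}(k)=V(k/n)$. By
\eqref{e:cens}, $\cC_nB^{(n)}$ is the same for all such $n$.
Proposition~\ref{t:compact} with $t=0$, and the continuity of $V$, give $V=W$.
\end{proof}

For $N=1$, the inequality $B^{(n)}_1\ge0$ reads $V(2/n)^2\ge V(1/n)V(3/n)$, an
instance of the well-known log-concavity of scale functions.

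\subsection{Bounded jumps}

\begin{prop}\label{t:bounded}
Let $A$ be the trace of a non-lattice MAP $(X,J)$. Assume that $\sum_mA_m$ is
irreducible and that $A_m=0$ for all large $m$. Then $X$ has continuous paths,
and $A_m=0$ for all $m\ge2$.
\end{prop}

\begin{proof}
The phase process $J$ is irreducible. If $X$ has jumps, there is a finite
sequence of events, each a phase change or a jump within a phase, which leads
from some phase $i$ back to $i$. We can give these events sizes in the supports
of the corresponding entries of $\Pi$, with at least one size positive. Repeat
the sequence any number of times, and let $s_1,\ldots,s_r$ be the partial sums
of the sizes. Choose $y\in(-1,0)$ such that no $y+s_j$ is an integer.

With positive probability, the process started in $(0,i)$ does the following.
It reaches $y$ before level $1$, without changing phase. It then goes through
the $r$ events, with nearly the given sizes, so quickly that the rest of its
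motion does not bring it to an integer. Finally, it goes down to
$m=\lfloor y+s_r\rfloor$ before reaching $m+1$. Hence $A_m\ne0$ for arbitrarily
large $m$, which is a contradiction. So $X$ is continuous, and its trace cannot
skip a level.
\end{proof}

It follows that no finite set of orders is enough in Theorem~\ref{t:embed},
even for $N=1$. Take $n\ge3$ and $B(z)=\frac12z^{-1}(1+z^n)-1$. Each step of
this walk lowers the level by one modulo $n$, and so
\[
(\cC_nB)(z)=2^{-n}z^{-1}(1+z)^n-1.
\]
This process has a root of every order that divides $n$, and by
Proposition~\ref{t:bounded} it is not a trace.

As an illustration of Theorem~\ref{t:scalar}, take $A(z)=2z^{-1}-3+z^2$, for
which $W_A(k)=k/3+(1-(-2)^{-k})/9$. This walk is not a trace, but $\cC_2A$ is.
Indeed, $x/3+(1-2^{-x})/9$ is the scale function of a Brownian motion with
drift and exponential jumps, and it agrees with $W_A$ at the even integers.

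\section{Conclusion}\label{s:concl}

The non-lattice one-sided MAPs account for exactly those regular lattice MAPs
that can be refined by every factor. For random walks that satisfy Cram\'er's
condition, the distinction between the two classes disappears on all
sufficiently coarse lattices. We end with the limits of these results.

\subsection{Singular $A_{-1}$}

Regularity cannot be omitted from Theorem~\ref{t:embed}. If $N\ge2$ and
$M=N^{-1}\one\one^T$, then $A(z)=z^{-1}M-I$ is its own root of every order,
but it is not a trace. We have not classified the singular processes with
roots of every order, nor the traces of MAPs with subordinator phases.

\subsection{Uniqueness and explicit criteria}

By Remark~\ref{r:kingman}, the problem treated here contains the embedding
problem for stochastic matrices. One should therefore not expect a simple
explicit test for general $N$. For the same reason the embedding need not be
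unique, since two generators may have the same exponential~\cite{speakman}.

\subsection{Heavy tails}

The proofs in Section~\ref{s:coarse} use exponential moments in an essential
way, and we make no claim for processes that do not satisfy Cram\'er's
condition. The results of Section~\ref{s:roots} need no assumption on the
tails.

\end{document}
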